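# Sharing bias for coordination without communication in multi-agent tree search

Claude

*Autonomous unpublished manuscript*

***Abstract*— When cooperating agents each run a tree search and cannot communicate, every search may converge while the team keeps acting badly. We strengthen the convergence theorem of Ma, Ouimet, and Cortés for cascading agent tree search (CATS) to a guarantee on the executed joint action, and we remove its concentration assumption. We consider $N\ge2$ agents with $K\ge2$ actions each, a finite tree of depth $D$ and known shape, payoffs in $[0,1]$, and simulators with independent noise. After a change to its final decision rule alone, CATS almost surely settles on a common optimal joint action. We then give a different search, driven by a random bias shared before deployment, that is optimal in the worst case. For deterministic transitions and small $\epsilon$, the number of simulations per agent that is necessary and sufficient for expected loss $\epsilon$ is, up to universal constants,**

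$$
\frac{K^{ND}\ln(N/\epsilon)}{\epsilon^{2}}+\frac{N^{2}\ln^{2}K\,\ln N}{\epsilon^{4}}.
$$

**For stochastic transitions, the second term remains the exact order as $\epsilon\to0$. On each fixed problem, the same search has value bias and team failure probability $e^{-\Omega(\sqrt m)}$ after $m$ simulations. Without shared randomness, no budget drives the worst-case loss to zero.**

## I. Introduction

Teams of robots often have to act together without exchanging their intentions. In the approach of Ma, Ouimet, and Cortés [1], each robot simulates the whole team with CATS and executes its own action. Their main result [1, Theorem 5.3] assumes exponential concentration of the payoffs in the tree [1, Assumption 5.2]. It bounds the error of the root estimate after $m$ simulations by

$$
|\delta_m^*|+\mathcal O\Big(\frac{KND\log m+K^{ND}}{m}\Big),\tag{1}
$$

where $\delta^*_m$ is a drift term. It also states that the probability of a wrong root action tends to zero. Both conclusions concern a single search. When several joint actions are optimal, as is common for homogeneous robots, individually correct choices can combine into the worst joint action. We determine how much search is needed to prevent this.

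*Literature review:* The proof of (1) follows the analysis of UCT [2], where the error is measured by the bias of the estimate. Shah, Xie, and Xu [3] showed that the concentration step of that analysis is unjustified, and obtained bias $\mathcal O(m^{-1/2})$ with polynomial bonuses; see also [4]. Chang [5] obtains $\mathcal O(\ln m/m)$ by treating policies as bandit arms, and BRUE [6] has exponentially small failure probability. These results address one planner.

For teams, ties can be broken by convention when values are known exactly [7]. Dec-MCTS [8] communicates, and learned teammate models [9] lead to a Nash equilibrium. The method of [10] makes all search trees identical through a common random number generator, which is unavailable when simulator noise is private. Recent bounds for joint-action bandits with private samples depend on reward gaps [11], [12]. Shared randomness also appears in bandits with collisions [13].

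The closest gap-free results come from replicable learning [14], where independent runs with a common seed must agree with probability $1-\rho$. Building on [15], Hopkins et al. [16] replicably select an $\epsilon$-optimal arm out of $A$ with $\tilde{\mathcal O}(A/(\rho\epsilon)^2)$ samples; see also [17]. Taking $\rho=\epsilon/N$ gives $\tilde{\mathcal O}(N^2K^N/\epsilon^4)$ simulations for our problem at depth one, the best bound we know of. Replicability of entire action sequences is studied in [18], [19].

Several of our tools are borrowed. Gumbel perturbations of a prior were combined with sequential halving [20] in Gumbel MuZero [21], and common Gumbel variables couple choices without communication in [22]. Our halving estimate is that of median elimination [23], and our screening step uses the reusable trajectories of [24]. The lower bounds draw on Assouad's hypercube method and the interpolation argument of [14]. A related accuracy–smoothness tradeoff for soft maxima appears in [25].

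*Statement of contributions:* We prove three results in the model of Section III, none of which assumes concentration in the tree or a unique optimum.

1. Theorem 5.1 upgrades the failure statement of [1] to almost sure convergence of the executed joint action. The CATS search is unchanged, and only the final decision rule is new.
2. Theorem 5.2 analyzes a new algorithm, *shared-bias halving* (SBH). On each fixed problem, (1) is replaced by a bias of $e^{-\Omega(\sqrt m)}$, and the same bound holds for team failure. In the worst case, the coefficient of $\epsilon^{-4}$ falls from exponential in $N$ to $N^2\ln^2K\ln N$, independently of the depth. A good learned prior reduces it further.
3. Theorem 6.2 gives lower bounds for all algorithms. They match the whole budget for deterministic transitions, and its leading term as $\epsilon\to0$ for every finite tree. They also show that the failure exponent $\sqrt m$ is the best one compatible with the optimal worst-case rate.

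*Notation:* We write $\mathcal A=\{0,\dots,K-1\}^N$ for the set of joint actions and $\mathrm{KL}$ for relative entropy. A constant is *universal* if it depends on no parameter. The relation $\asymp$ means equality up to universal factors.

## II. Preliminaries

Here we describe the search tree, recall CATS, and collect the probabilistic facts we use.

*Trees and plans:* We unroll a Markov decision process for $D\ge1$ steps into a tree of histories. After each history and joint action, the next state is drawn from a known set of at most $B$ successors. Each leaf returns a random payoff in $[0,1]$, such as a normalized discounted return. An *instance* specifies the transition probabilities and payoff distributions, which the agents do not know. Transitions are *deterministic* if $B=1$.

A *plan* $\pi$ assigns a joint action to every nonterminal history consistent with its earlier assignments. It has root action $a(\pi)$ and expected payoff $v_\pi$. Let

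$$
Q^*_a=\max_{\pi:\,a(\pi)=a}v_\pi,\qquad V^*=\max_aQ^*_a,\qquad \mathcal A^*=\{a:Q^*_a=V^*\}.
$$

The number $L$ of plans satisfies $K^{ND}\le L\le K^{N(1+B+\dots+B^{D-1})}$.

*Cascading agent tree search:* CATS splits each joint action into $N$ successive choices, followed by a chance node. Let $n_x$ be the number of simulations through a node $x$ of this cascaded tree, $S_x$ their total payoff, and $V_x$ the optimal value at $x$. At a decision node $x$, CATS first tries every child. It then selects a child $y$ maximizing

$$
\frac{S_y}{n_y}+c_1\sqrt{\frac{\ln n_x}{n_y}}+\frac{\psi_y}{\sqrt{n_y}},\tag{2}
$$

where $c_1>0$ and the local bias $\psi$ is bounded.

*Probabilistic tools:* We use the inequalities of Hoeffding and Bernstein and the law of the iterated logarithm. For any event $F$, data processing gives

$$
\mathrm{KL}(P\|P')\ge P(F)\ln\frac1{P'(F)}-\ln2.\tag{3}
$$

Suppose a procedure adaptively draws $T_b$ samples from Bernoulli arm $b$. Let $P,P'$ be the laws of its observations under mean vectors $\mu,\mu'$ that differ only where both lie in $[1/4,3/4]$. The divergence decomposition [26, Lemma 15.1] and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ give

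$$
\mathrm{KL}(P\|P')\le6\sum_b\mathbb E_P[T_b](\mu_b-\mu'_b)^2.\tag{4}
$$

A standard Gumbel variable has distribution function $\exp(-e^{-t})$.

**Lemma 2.1 (Gumbel perturbations):** Let $w$ be a finite real vector, $\nu$ a positive probability vector, and $s>0$. Set $u_k=w_k+s(\ln\nu_k+G_k)$, with independent standard Gumbel variables $G_k$, and let $k^\circ$ maximize $u_k$.

(i) For every nonempty index set $S$, $\ \mathbb E w_{k^\circ}\ge\min_{k\in S}w_k-s\ln(1/\nu(S))$.

(ii) Let $Z(x)$ count the indices $k\ne k^\circ$ with $u_k\ge u_{k^\circ}-x$. For $x>0$ and integer $r\ge1$, $\ \mathbb P(Z(x)\ge r)\le(1-e^{-x/s})^r$.

*Proof:* The arrival times $e^{-u_k/s}$ are independent exponentials with rates $\nu_ke^{w_k/s}$. Hence $k^\circ$ has law $p_k\propto\nu_ke^{w_k/s}$, and

$$
\sum_kp_kw_k=s\ln\sum_k\nu_ke^{w_k/s}+s\,\mathrm{KL}(p\|\nu).
$$

This proves (i). Given the order of arrival, the successive waiting times are independent exponentials with decreasing rates. The event $Z(x)\ge r$ requires the $r$ waiting times after the first to sum to at most $\beta=e^{x/s}-1$ times the first. Its probability is therefore at most

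$$
\mathbb P(E_1+\dots+E_r\le\beta E_0)=\Big(\frac{\beta}{1+\beta}\Big)^r,
$$

where the $E_k$ are independent unit exponentials. ∎

## III. Problem statement

A *scheme with budget $m$* operates as follows. All agents know their labels and receive a common random variable $\omega$, independent of the instance. Each agent runs at most $m$ simulations from the root to a leaf, choosing the simulated joint actions adaptively. It may use private randomness, and the simulator noise of different agents is independent. Agent $i$ then executes an action $X_i$. In particular, $X_1,\dots,X_N$ are independent given $\omega$.

For $X=(X_1,\dots,X_N)$, define the *team regret* and the *team failure probability* by

$$
\operatorname{Reg}=V^*-\mathbb E\,Q^*_X,\qquad \operatorname{Fail}=\mathbb P(X\notin\mathcal A^*).
$$

Team failure bounds the root failure probability of [1], since every component of an optimal joint action is an optimal first choice in a cascade. The converse fails.

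**Example 3.1 (Correct searches, failing team):** Let $N=K=2$ and $D=1$, with payoff $1$ if the two actions differ and $0$ otherwise. Two identical agents run CATS, each placing itself first as in [1], and execute their recommended root actions. Both root actions are optimal, so neither search ever fails. However, $X_1$ and $X_2$ are independent and identically distributed. Thus $\operatorname{Fail}=\mathbb P(X_1=X_2)\ge1/2$ for every $m$. □

Our goal is to make $\operatorname{Fail}$ vanish on every instance and to minimize the worst-case value of $\operatorname{Reg}$.

## IV. Multi-agent tree search with a shared bias

We first give a decision rule for CATS and then introduce SBH.

### A. A decision rule for CATS

Fix an order on $\mathcal A$ known to all agents. After $m$ simulations, an agent takes the first joint action that its search has tried at the root at least $\sqrt m$ times, and executes its own component. If there is none, it takes the first element of $\mathcal A$. We call this the *threshold rule*.

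### B. Shared bias generation

SBH has three parameters: an accuracy $\epsilon\in(0,1/2]$, a positive prior $\nu$ on $\mathcal A$, and a number $h\ge1$. The prior can be the product of the informed policies of [1] at the root, and $h$ is a guess for $\ln(1/\nu(\mathcal A^*))$. Define

$$
\ell=\log_2L,\qquad M=\min\{L,\,K^{ND}\ell\},\qquad J=\lceil\log_2M\rceil,\qquad \Lambda=\frac{M\ell^2}{(\log_2M)^2}.
$$

Then $\Lambda=K^{ND}$ for deterministic transitions. In general $M\le\Lambda\le K^{ND}\ell^3$, which is polynomial in the size of the full tree with branching $B$.

Draw independent standard Gumbel variables $G_a$ for the joint actions and $G'_\pi$ for the plans, and set

$$
\xi_\pi=\frac{\ln\nu_{a(\pi)}+G_{a(\pi)}}{h}+\frac{G'_\pi}{\ell}.\tag{5}
$$

Let $R$ be the least positive integer for which the event

$$
|\xi_\pi|\le R\quad\text{and}\quad|\xi_\pi-\xi_{\pi'}|\ge1/R\qquad\text{for all }\pi\ne\pi'\tag{6}
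$$

has probability at least $1/2$. It exists because the entries of $\xi$ are almost surely finite and distinct. It depends only on the tree, $\nu$, and $h$. The *shared bias* is one draw of $\xi$ conditioned on (6), made offline and given to all agents.

### C. Shared-bias halving

Simulating a plan means traversing the cascaded tree with the choices it prescribes. The *empirical score* of $\pi$ is its estimated payoff plus $\epsilon\xi_\pi$. Every step and every round below uses fresh simulations.

**Algorithm 1: SBH at agent $i$**

1. *Screening.* If $L\le2^J$, keep all plans. Otherwise, run $\lfloor m/4\rfloor$ simulations with uniformly random joint actions. Estimate $v_\pi$ by the average of $K^{ND}\cdot\text{payoff}\cdot\mathbf 1\{\text{the trajectory agrees with }\pi\}$. Keep the $2^J$ plans with the highest empirical scores.
2. *Halving.* For $j=J,J-1,\dots,6$, simulate each remaining plan $n_j=\lfloor m2^{-(J+j)/2}/16\rfloor$ times. Keep the $2^{j-1}$ plans with the highest empirical scores. Skip this step if $J\le5$.
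3. *Selection.* Simulate each of the at most $32$ remaining plans $\lfloor m/128\rfloor$ times. Let $\pi_i$ have the highest empirical score, and execute component $i$ of $a(\pi_i)$.
4. *Evaluation.* Report the average payoff $\hat Q_i$ of $\lfloor m/4\rfloor$ simulations of $\pi_i$.

Each step uses at most $m/4$ simulations. For halving, this follows from $\sum_{d\ge0}2^{-d/2}<4$.

**Remark 4.1 (Role of the two perturbations):** The variables $G'_\pi$ spread out nearly tied plans, so that coarse estimates suffice to discard all but $32$. The variables $G_a$ separate the best root action from its competitors. Precise estimates are thus needed for only a constant number of plans, which keeps $K^{ND}$ out of the coefficient of $\epsilon^{-4}$. □

**Remark 4.2 (Computation):** Our bounds count simulations. SBH also stores one number per plan. This is $K^{ND}$ numbers for deterministic transitions, but it can be exponential in the size of the tree otherwise. □

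## V. Convergence to a common optimal joint action

We begin with an asymptotic result for CATS and then prove finite-budget bounds for SBH.

### A. Convergence of CATS

**Theorem 5.1 (Team convergence of CATS):** Fix any instance. Let each agent run CATS with its own cascade order, constant $c_1>0$, and bounded local bias, and apply the threshold rule. Almost surely, for all large $m$, the team executes the first element of $\mathcal A^*$, and each root average equals $V^*+o(\sqrt{\ln m/m})$. In particular, $\operatorname{Fail}\to0$.

*Proof:* Consider one agent. Attach to every leaf an i.i.d. sequence of payoffs, and to every chance node an i.i.d. sequence of successors, to be used in order. Work on the probability-one event that all payoff sums and successor counts obey the law of the iterated logarithm. Constants in this proof may depend on the outcome. If nodes are expanded one at a time, the identities below change by a bounded amount, which does not affect the argument.

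We show by backward induction that every node with $n_x\to\infty$ satisfies

$$
S_x-n_xV_x=o(\sqrt{n_x\ln n_x}).\tag{7}
$$

This holds at leaves. Children visited finitely often contribute only bounded terms. At a chance node with transition probabilities $p_y$, the claim follows from

$$
S_x-n_xV_x=\sum_y(S_y-n_yV_y)+\sum_y(n_y-n_xp_y)V_y.
$$

Now let $x$ be a decision node. Each child $y$ either has bounded $n_y$ or satisfies (7). In both cases, its index (2) equals $V_y+(c_1+o(1))\sqrt{\ln n_x/n_y}$. Let $y^*$ be any optimal child. From some time on, selecting $y$ requires

$$
V_x-V_y+\frac{c_1}2\sqrt{\frac{\ln n_x}{n_{y^*}}}\le2c_1\sqrt{\frac{\ln n_x}{n_y}}.
$$

This forces $n_y\le16n_{y^*}$. If $y$ is suboptimal, it also forces $n_y\le4c_1^2\ln n_x/(V_x-V_y)^2$. Summing the first bound over the children, we obtain

$$
n_{y^*}\ge\frac{n_x}{16K}-\mathcal O(1),\qquad n_y=\mathcal O(\ln n_x)\ \text{ for suboptimal }y.\tag{8}
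$$

Then (7) follows from $S_x-n_xV_x=\sum_y(S_y-n_yV_y)-\sum_yn_y(V_x-V_y)$. At the root, this is the claim about the average.

A root joint action is a path of $N$ choices, and it is optimal exactly when all of these choices are. By (8), an optimal joint action is tried at least $m/(16K)^N-\mathcal O(1)$ times, and any other is tried $\mathcal O(\ln m)$ times. The set of joint actions passing the threshold $\sqrt m$ is therefore eventually $\mathcal A^*$, for every agent. ∎

This rule uses no shared randomness, so by Theorem 6.2(iv) below its convergence cannot be uniform over instances.

### B. Finite-budget guarantees for SBH

Let $\Delta$ be the smallest positive value of $V^*-v_\pi$, with $\Delta=1$ if all plans are optimal.

**Theorem 5.2 (Convergence of SBH):** There is a universal constant $C$ such that the following holds on every instance whenever

$$
m\ge C\Big(\frac{\Lambda\ln(N/\epsilon)}{\epsilon^2}+\frac{h^2\ln N}{\epsilon^4}\Big).\tag{9}
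$$

(i) The team regret satisfies

$$
\operatorname{Reg}\le\Big(22+\frac2h\ln\frac1{\nu(\mathcal A^*)}\Big)\epsilon.
$$

(ii) If $\epsilon\le\Delta/(4R)$, then for every agent $i$,

$$
\max\{\operatorname{Fail},\,|\mathbb E\hat Q_i-V^*|\}\le26NL\exp\Big(-\frac{m\epsilon^2}{128R^2M}\Big).
$$

*Proof:* Put $\lambda=\ln(N/\epsilon)>1$, $\tau=\epsilon/h$, and $\sigma=\epsilon/\ell$. Let $u_\pi=v_\pi+\epsilon\xi_\pi$ be the true score of $\pi$, let $\pi^\circ$ maximize it, and let $a^\circ=a(\pi^\circ)$.

For large $C$, rounding loses at most a factor of two in every sample size. Since $\Lambda\ge2^{J-1}\ell^2/J^2$ and $\lambda\le2\ln N/\epsilon$, condition (9) gives

$$
m\epsilon^2\ge\frac{C\lambda}2\Big(\frac{2^J\ell^2}{J^2}+\frac1\epsilon\Big).\tag{10}
$$

Each screening estimate averages i.i.d. variables in $[0,K^{ND}]$ with mean $v_\pi$ and second moment at most $K^{ND}$. By Bernstein's inequality, it errs by at least $t\le1$ with probability at most

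$$
2\exp\big(-mt^2/(24K^{ND})\big).\tag{11}
$$

If screening occurs, then $2^\ell>M=K^{ND}\ell\ge4\ell$. This forces $\ell>4$ and $J\ge5$.

For (i), we analyze the unconditioned bias (5). The loss is nonnegative, so conditioning on (6) at most doubles its expectation. The regret is at most $\mathbb E[V^*-Q^*_{a^\circ}]$ plus the probability that $a(\pi_i)\ne a^\circ$ for some $i$. We bound these in four steps.

*Step 1: the target is nearly optimal.* Let $W_a=\max_{\pi:\,a(\pi)=a}(v_\pi+\sigma G'_\pi)$ and $Y=\max_\pi|G'_\pi|$, so that $|W_a-Q^*_a|\le\sigma Y$. Since $\mathbb P(|G'_\pi|>t)\le2e^{-t}$, we have $\mathbb EY\le\ln(2L)+1\le2\ell$. The action $a^\circ$ maximizes $W_a+\tau(\ln\nu_a+G_a)$. Applying Lemma 2.1(i) conditionally on $G'$ yields

$$
\mathbb E[V^*-Q^*_{a^\circ}]\le4\epsilon+\tau\ln(1/\nu(\mathcal A^*)).\tag{12}
$$

*Step 2: few plans are close to the target.* For $6\le j\le J+1$, set

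$$
d_j=J+1-j,\qquad x_j^2=\frac{192\lambda(1+d_j)2^{(J+j)/2}}m,\qquad y_j=\frac{x_j}\sigma.
$$

Let $Z(x)$ count the plans other than $\pi^\circ$ with score at least $u_{\pi^\circ}-x$. Call the bias *good* if $Z(x_j)<2^{j-2}$ for all these $j$. By (10),

$$
y_j^2\le\frac{384}C\cdot\frac{(1+d_j)\,\ell^2\,2^{(J+j)/2}}{2^J\ell^2/J^2+1/\epsilon}.
$$

We bound the last fraction in two ways.

- Dropping $1/\epsilon$ and using $J\le j(1+d_j)$ gives the bound $(1+d_j)^32^{(1-d_j)/2}j^2$.
- The denominator is at least $(2^J\ell^2/J^2)^{7/8}\epsilon^{-1/8}$. Using $\ell\le M\le2^J$ and $1+d_j\le J$ gives the bound $J^32^{-J/8}\,2^{j/2}\epsilon^{1/8}$.

Hence, for a universal $C_0$,

$$
y_j^2\le\frac{C_0}C\min\{j^2,\ 2^{j/2}\epsilon^{1/8}\}.
$$

Take $C\ge4C_0$, so that $y_j\le j/2$. Apply Lemma 2.1(ii) conditionally on $(G_a)$, with scale $\sigma$ and a uniform prior. Bounding sixteen of the factors $1-e^{-y_j}$ by $y_j$, we get

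$$
\mathbb P\big(Z(x_j)\ge2^{j-2}\big)\le(1-e^{-y_j})^{2^{j-2}}\le\epsilon\Big(\frac{C_0}C\Big)^816^j\exp\big(-(2^{j-2}-16)e^{-j/2}\big).
$$

The sum over all $j\ge6$ converges because $2>e^{1/2}$. For large $C$, the bias is therefore good with probability at least $1-\epsilon$.

*Step 3: the target survives.* Fix a good bias and one agent. Suppose first that screening occurs, and put $t=x_{J+1}/2$. Then $t\le1$ by (9), and

$$
\frac{mt^2}{24K^{ND}}\ge2\lambda\ell\ge\lambda+\ell.
$$

By (11) and a union bound over the $L\le e^\ell$ plans, all estimates err by less than $t$, except with probability $2\epsilon/N$. In that case, fewer than $2^{J-1}$ plans can match the empirical score of $\pi^\circ$, so $\pi^\circ$ is kept.

Now suppose $\pi^\circ$ enters halving round $j$. If it is discarded, then $2^{j-1}$ other plans match or exceed its empirical score. At least $2^{j-2}$ of them have true score below $u_{\pi^\circ}-x_j$. By Hoeffding's inequality, any such plan does so with probability at most $e^{-n_jx_j^2}\le e^{-\lambda-d_j}$. The round has at most $2^j$ plans, so Markov's inequality bounds the probability of discarding $\pi^\circ$ by $4e^{-d_j}\epsilon/N$.

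Summing over rounds and agents, some agent loses $\pi^\circ$ with probability at most $(2+4\sum_{d\ge1}e^{-d})\epsilon\le5\epsilon$.

*Step 4: the agents agree.* Let $\Gamma$ be the difference between $u_{\pi^\circ}$ and the best score of a plan with root action other than $a^\circ$. Lemma 2.1(ii), applied conditionally on $G'$ with $r=1$, gives $\mathbb P(\Gamma\le x)\le x/\tau$.

Given the bias, consider the event that some agent retains $\pi^\circ$ but selects a different root action. By Hoeffding's inequality, its probability is at most $\phi(\Gamma)$, where $\phi(x)=\min\{1,32Ne^{-mx^2/256}\}$. Writing $\phi(\Gamma)=\int_\Gamma^\infty|\phi'|$ and integrating by parts,

$$
\mathbb E\phi(\Gamma)\le\frac1\tau\int_0^\infty\phi(x)\,dx\le\frac{16h}{\epsilon\sqrt m}\big(\sqrt{\ln(32N)}+1\big)\le\epsilon,
$$

where the last inequality uses (9) with $C$ large.

Adding the bounds $\epsilon$, $5\epsilon$, and $\epsilon$ from Steps 2–4 to (12), and doubling, proves (i).

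For (ii), fix any bias satisfying (6). Since $|\epsilon\xi_\pi|\le\Delta/4$, the plan $\pi^\circ$ is optimal. It leads every suboptimal plan by at least $\Delta/2\ge\epsilon/R$, and every other optimal plan by at least $\epsilon/R$. Hence all agents select $\pi^\circ$ if all estimates in the first three steps of Algorithm 1 err by less than $t=\epsilon/(2R)$.

Each agent forms at most $L+2^{J+1}+32\le13L$ such estimates. Those in halving and selection use at least $m/(64M)$ samples each. By Hoeffding's inequality and (11), each estimate errs by at least $t$ with conditional probability at most $2e^{-mt^2/(32M)}$. A union bound shows that the stated quantity bounds the probability that some $\pi_i\ne\pi^\circ$, and hence bounds $\operatorname{Fail}$. Finally, $\mathbb E\hat Q_i=\mathbb Ev_{\pi_i}$, so $0\le V^*-\mathbb E\hat Q_i\le\mathbb P(\pi_i\ne\pi^\circ)$. ∎

**Remark 5.3 (Benefit of the learned prior):** In [1], the learned bias only worsens the constants in the bound. Here, if $\nu(\mathcal A^*)\ge e^{-h}$, then $\operatorname{Reg}\le24\epsilon$ with leading cost $h^2\ln N/\epsilon^4$. A prior that places constant mass on $\mathcal A^*$ thus saves a factor of order $N^2\ln^2K$ in this term over the uniform prior. Part (ii) holds for every positive prior, however inaccurate. □

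## VI. Optimality of the guarantees

We now prove lower bounds for arbitrary schemes. These do not follow directly from lower bounds for replicability, because an agent reveals only one component of its choice and disagreement need not be costly. We make it costly by rewarding only the words of an error-correcting code.

### A. Independent choices inside a code

**Lemma 6.1 (Concentration on one codeword):** Let $X$ have independent components taking finitely many values. Let any two elements of a set $\mathcal C$ differ in at least two coordinates. If $g=\mathbb P(X\notin\mathcal C)\le1/16$, then some $z\in\mathcal C$ satisfies $\sum_i\mathbb P(X_i\ne z_i)\le3g$.

*Proof:* Let $X'$ be an independent copy of $X$. Put $q_i=\mathbb P(X_i\ne X'_i)$ and $q_S=\sum_{i\in S}q_i$. Replacing the coordinates of $X$ in $S$ by those of $X'$ preserves its law. If this changes exactly one coordinate, then one of the two vectors lies outside $\mathcal C$. Hence

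$$
2g\ge\sum_{i\in S}q_i\prod_{j\in S\setminus\{i\}}(1-q_j)\ge q_S(1-q_S).
$$

Singletons give $q_i\le1/8$. If the total $q=\sum_iq_i$ were at least $1/4$, some $S$ would have $q_S\in[1/4,3/8]$, and then $2g\ge3/16$, which is false. So $q<1/4$, and therefore $q\le8g/3$.

Let $z_i$ be a most likely value of $X_i$. Then $\mathbb P(X_i\ne z_i)\le q_i$, which gives the bound. Since $\mathbb P(X=z)\ge1-3g>g$, we have $z\in\mathcal C$. ∎

We call $z$ the *label* of $X$. It is unique, since it has probability at least $13/16$.

### B. Lower bounds

Call a scheme *$\epsilon$-accurate* if $\operatorname{Reg}\le\epsilon$ on every instance on the given tree.

**Theorem 6.2 (Limits of coordination):** There are universal constants $c,\epsilon_0>0$ such that the following holds for every tree as in Section II and every $0<\epsilon\le\epsilon_0$.

(i) Every $\epsilon$-accurate scheme has $m\ge cK^{ND}\ln(N/\epsilon)/\epsilon^2$.

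(ii) There is one instance, depending only on the tree, on which every $\epsilon$-accurate scheme has $\operatorname{Fail}\ge c\exp(-m\epsilon^2/c)$.

(iii) For each $1\le h\le N\log_2K$, there is a positive prior $\nu$ with the following property. Every scheme with $\operatorname{Reg}\le\epsilon$ on all instances satisfying $\nu(\mathcal A^*)\ge e^{-h}$ has $m\ge ch^2\ln N/\epsilon^4$.

(iv) No scheme with constant $\omega$ is $\epsilon$-accurate, whatever its budget.

*Proof:* In all our instances, each transition goes to one fixed successor and payoffs are Bernoulli. An agent therefore samples from $K^{ND}$ reachable leaves, and (4) applies conditionally on $\omega$.

*Proof of (i) and (ii).* Call a joint action *even* if its components have even sum, and call a leaf even if its root action is. In the instance $I_0$, even leaves have mean $1/2$ and the others have mean $0$. For an even leaf $b$ with root action $a(b)$, the instance $I_b$ raises the mean of $b$ by $\theta=100\epsilon$.

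Write $P_0,P_b$ for probabilities given $\omega$, and $g_0,g_b$ for the corresponding probabilities that $X$ is not even. Let $f=\mathbb Eg_0$, which is the team failure probability on $I_0$. Accuracy gives

$$
f\le2\epsilon,\qquad\mathbb Eg_b\le2\epsilon,\qquad\mathbb E\,P_b(X\ne a(b))\le\epsilon/\theta.
$$

We apply Lemma 6.1 to the parity vector $Y=X\bmod2$, with $\mathcal C$ the binary vectors of even weight. With probability at least $1-32\epsilon$, we have $g_0\le1/16$, and $Y$ has a label $z^0$ under $P_0$.

Choose a leaf $b$ and an agent $i$ uniformly, independently of each other and of $\omega$. The components of $a(b)$ are independent, and each has either parity with probability at least $1/3$. Since $N\ge2$, the event

$$
g_0\le1/16,\qquad b\text{ is even},\qquad a(b)_i\not\equiv z^0_i\pmod2\tag{13}
$$

has probability at least $(1-32\epsilon)/9>1/10$.

Let $T_{i,b}$ count the visits of agent $i$ to $b$. By Markov's inequality, each of the following five events has probability at most $1/50$:

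1. $b$ is even and $P_b(X\ne a(b))>1/2$.
2. $b$ is even and $g_b>100\epsilon$.
3. $b$ is even, events 1 and 2 do not occur, and $P_b(Y_i\not\equiv a(b)_i)>15000\epsilon/N$.
4. The mean of $T_{i,b}$ under $P_0$ exceeds $50m/K^{ND}$.
5. $g_0>50f$.

For event 3, note that when events 1 and 2 do not occur, the label under $P_b$ is $a(b)\bmod2$. By Lemma 6.1, the $N$ probabilities in question then sum to at most $300\epsilon$.

Some triple $(\omega,b,i)$ thus satisfies (13) and avoids all five events. For this triple, the event $F=\{Y_i=z_i^0\}$ obeys

$$
P_0(F^c)\le\min\{3/16,\,150f\},\qquad P_b(F)\le15000\epsilon/N\le1/2.
$$

Apply (3) and (4) to the observations of agent $i$, once in each direction:

$$
\frac{13}{16}\ln\frac N{15000\epsilon}-\ln2\le\frac{300\,\theta^2m}{K^{ND}},\qquad\frac12\ln\frac1{150f}-\ln2\le6\theta^2m.
$$

For small $\epsilon_0$, the first inequality gives (i). The second gives $f\ge e^{-12\theta^2m}/600$, which is (ii).

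*Proof of (iii) and (iv).* There is a code in $\mathcal A$ with at least $\max\{2,K^{N/4}\}$ words and minimum Hamming distance at least $d$, where $d\ge\max\{2,N^{1/4}\}$. For $N\le16$, take $d=2$ and the words whose sum is divisible by $K$. For $N>16$, take $d=\lceil N/8\rceil$ and choose words greedily. This works because a ball of radius $d-1$ has at most $2^{H(1/8)N}K^{N/8}\le K^{3N/4}$ points, where $H$ is the binary entropy.

Let $n=\max\{1,\lfloor h/4\rfloor\}\ge h/8$. Keep $2^n$ words, call this code $\mathcal C$, and index its words by $z\in\{0,1\}^n$. Let $\nu$ mix the uniform laws on $\mathcal C$ and $\mathcal A$ with weights $3/4$ and $1/4$. Every codeword then has mass at least $\frac342^{-n}\ge e^{-h}$.

Put $\eta=16\epsilon/n$. For $x\in[0,1]^n$, define an instance in which all leaves below the codeword $z$ have mean

$$
3/4-\eta\|x-z\|_1\in[1/4,3/4],
$$

and all other leaves have mean $0$. Each such instance satisfies $\nu(\mathcal A^*)\ge e^{-h}$. Let $g(x)$ be the probability, given $\omega$, that $X\notin\mathcal C$. The regret bound gives $\mathbb Eg(x)\le4\epsilon$. Call $x$ *coordinated* if $g(x)\le1/16$, and in that case let $z(x)$ be the index of its label.

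Fix a vertex $x\in\{0,1\}^n$. It is uncoordinated with probability at most $64\epsilon\le1/8$. When it is coordinated, the conditional regret is at least $\eta\|x-z(x)\|_1/2$. For a uniformly random coordinate $k$, it follows that

$$
\mathbb P\big(x\text{ is coordinated and }z(x)_k\ne x_k\big)\le\frac{2\epsilon}{\eta n}=\frac18.
$$

Now take $x$ uniform on the vertices, and let $x'$ be $x$ with coordinate $k$ flipped. The pair $(x',k)$ has the same law as $(x,k)$. So with probability at least $1/2$ over $(\omega,x,k)$, both endpoints are coordinated, $z(x)_k=x_k$, and $z(x')_k=x'_k$. In particular, their labels differ.

Fix such an outcome and parametrize the edge by $x(t)=(1-t)x+tx'$. Suppose $x(s)$ and $x(t)$ are coordinated with different labels. These labels differ in at least $d$ components. By Lemma 6.1, for one of the corresponding agents, the two probabilities of deviating from the respective labels sum to at most $3/(8d)$. Applying (3) and (4) to this agent gives

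$$
6m\eta^2(s-t)^2\ge\frac{13}{16}\ln\frac{8d}3-\ln2\ge\frac{13}{16}\ln d\ge\frac{\ln N}5.
$$

Coordinated points with different labels are therefore at least $w=\eta^{-1}\sqrt{\ln N/(30m)}$ apart.

Let $t_0$ be the supremum of the $t$ for which $x(t)$ is coordinated with the same label as $x$. Then $t_0\le1-w$, and no point of $(t_0,t_0+w)$ is coordinated. Averaging over $(\omega,x,k)$,

$$
4\epsilon\ge\mathbb E\int_0^1g(x(t))\,dt\ge\frac12\cdot\frac w{16}.
$$

This rearranges to $m\ge n^2\ln N/(30\cdot2048^2\epsilon^4)$, proving (iii).

If $\omega$ is constant, the same argument produces an uncoordinated instance. Its regret exceeds $1/64>\epsilon_0$, which proves (iv). ∎

### C. Optimal budget and rates

Let $m^*(\epsilon)$ be the least budget of an $\epsilon$-accurate scheme.

**Corollary 6.3 (Cost of planning without communication):**

(i) For deterministic transitions and $\epsilon\le\epsilon_0$,

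$$
m^*(\epsilon)\asymp\frac{K^{ND}\ln(N/\epsilon)}{\epsilon^2}+\frac{N^2\ln^2K\,\ln N}{\epsilon^4}.
$$

(ii) On any finite tree, for all $m$ beyond a threshold depending on the tree, the minimax team regret is $\asymp(N^2\ln^2K\,\ln N/m)^{1/4}$.

(iii) One choice of parameters for SBH attains the rate in (ii) and, on every fixed instance, has bias and team failure probability $e^{-\Omega(\sqrt m)}$. Every sequence of schemes with worst-case regret $\mathcal O(m^{-1/4})$ has team failure probability at least $e^{-\mathcal O(\sqrt m)}$ on $I_0$.

*Proof:* Take $\nu$ uniform and $h=N\log_2K$, so that $\nu(\mathcal A^*)\ge e^{-h}$ on every instance. Theorem 5.2(i) with accuracy $\epsilon/24$, together with Theorem 6.2(i) and (iii), gives (i).

Next take $\epsilon_m=(2Ch^2\ln N/m)^{1/4}$. The first term in (9) is then $\mathcal O(\sqrt m\ln m)$, so (9) holds for large $m$. Theorem 5.2(i) and Theorem 6.2(iii) give (ii).

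Finally, $R$ and $M$ do not depend on $m$, while $\epsilon_m\to0$ and $m\epsilon_m^2$ has order $\sqrt m$. Theorem 5.2(ii) and Theorem 6.2(ii) give (iii). ∎

## VII. Conclusions

On finite trees with bounded payoffs and private simulator noise, the convergence guarantee for CATS extends from one search to the whole team, with no concentration assumption. A threshold rule suffices for almost sure convergence, although we prove no failure rate for CATS itself. Uniform guarantees require shared randomness, and SBH attains the optimal ones for deterministic transitions. For stochastic transitions it attains the optimal leading term, but we do not claim that the lower-order coefficient $\Lambda$ is optimal. Determining that coefficient, avoiding the enumeration of plans, and reducing the large universal constants remain open.
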